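# How Many Tasks Can a Stable Multi-Task Algorithm Overfit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task uniform stability bounds the change in the total loss when one example is removed from every task. It is known to control the sum of the tasks' generalization gaps, in which gaps of opposite signs cancel. We ask what it says about the tasks one by one. For $m$ tasks with $n$ examples each, losses in $[0,M]$ and stability coefficient $\tau$, we show that the worst-case expected number of tasks whose absolute gap exceeds $t\le M/20$ is of order

$$\min\Big\{m,\ \frac{\tau}{t}e^{-\Theta(t/\tau)}+m\,e^{-\Theta(nt^2/M^2)}\Big\}.$$

A typical task therefore has gap $O(\tau/m+M/\sqrt n)$, even if no task is uniformly stable on its own. The proof splits $\tau$ into data-dependent coefficients for the individual tasks, and then applies a weak-type inequality that needs only the means of these coefficients. We also bound the sum of the absolute gaps with high probability, and we apply the results to regularization with a task-sparse norm.

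## Introduction

In multi-task learning (Caruana 1997), several predictors are trained together so that each can benefit from the data of the others. They are often used separately afterwards, for instance by different hospitals or customers. It then matters how many of them have a misleading training error.

Algorithmic stability (Bousquet and Elisseeff 2002) is a standard way to relate training error to risk. Its single-task bounds were sharpened by Feldman and Vondrák (2018; 2019) and by Bousquet, Klochkov, and Zhivotovskiy (2020). The optimal order is now known (Nguyen-Cung and Nguyen 2026a; Dewasurendra 2026), and the upper bound extends to Hilbert spaces (Nguyen-Cung and Nguyen 2026b). Zhang (2015) introduced multi-task uniform stability and used it to bound the signed sum of the gaps.

These results do not determine how the individual tasks behave. The coefficient $\tau$ usually grows with $m$, and one would like to charge each task $\tau/m$. However, an algorithm may spend all of $\tau$ on a few tasks that it selects after seeing the data. The best bound we can extract from the existing tools goes through second moments. Apart from sampling error, it allows $O(\tau\min\{\tau,M\}/t^2)$ tasks to have a gap above $t$.

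In this paper, we show that the correct count is $O(\tau/t)$, with exponential decay once $t$ exceeds $\tau$, and we give matching lower bounds. When $M=1$, $\tau=m/\sqrt n$ and $m\ge\sqrt n$, this improves the guarantee for a typical task from $n^{-1/4}$ to $n^{-1/2}$. We first prove that $\tau$ can always be divided among the tasks in an average sense. We then prove that such an average coefficient bounds a gap in probability, at a linear rate. The same division shows that Zhang's bound remains true, up to logarithmic factors, with an absolute value around every task's gap and with $\tau$ in place of $\tau\sqrt n$. All proofs are in the appendix.

## Stability of Individual Tasks

In this section, we recall the multi-task uniform stability and state our two tools.

Task $i\in\{1,\dots,m\}$ has examples $z^i_1,\dots,z^i_n$ drawn from a distribution $\mathcal D_i$. All $mn$ examples are independent, and together they form the training set $\mathcal S$. A deterministic algorithm $\mathcal A$ returns a predictor for each task. The loss of the $i$th predictor on an example $z$ is a measurable function $l_i(\mathcal A_{\mathcal S},z)\in[0,M]$. For $\mathcal I\in\{1,\dots,n\}^m$, the set $\mathcal S^{\setminus\mathcal I}$ is obtained by deleting example $\mathcal I_i$ from task $i$ for every $i$. The letter $C$ denotes an absolute constant that may change between occurrences.

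**Definition 1 (Zhang 2015)** *The algorithm has multi-task uniform stability $\tau>0$ if, for all $\mathcal S$, $\mathcal I$ and $z_1,\dots,z_m$,*

$$\Big|\sum_{i=1}^m\big(l_i(\mathcal A_{\mathcal S},z_i)-l_i(\mathcal A_{\mathcal S^{\setminus\mathcal I}},z_i)\big)\Big|\le\tau .$$

We study the gap of each task and the number of large gaps:

$$G_i=\mathbb E_{z\sim\mathcal D_i}\,l_i(\mathcal A_{\mathcal S},z)-\frac1n\sum_{j=1}^n l_i(\mathcal A_{\mathcal S},z^i_j),\qquad N(t)=\#\{i:|G_i|>t\}.$$

A ghost sample reduces the problem to functions on $\mathcal X=\{-1,1\}^{m\times n}$, where row $i$ selects the training set of task $i$. Definition 1 then gives the following condition with $B=4\tau$ (Lemma 1 in the appendix).

**Definition 2** *Two matrices in $\mathcal X$ are neighbors if they differ in at most one entry of each row. Maps $h_1,\dots,h_m:\mathcal X\to\mathbb R^n$ have budget $B$ if all neighbors $\xi,\zeta$ satisfy*

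$$\sum_{i=1}^m\|h_i(\xi)-h_i(\zeta)\|_\infty\le B.$$

Our first tool divides this budget among the tasks.

**Theorem 1 (Budget Splitting)** *Let $h_1,\dots,h_m$ have budget $B$, let $\mathcal E\subseteq\mathcal X$ be nonempty, and let $r\ge1$ be an integer. There are functions $b_i:\mathcal E\to[0,\infty)$ such that*

$$\|h_i(\xi)-h_i(\zeta)\|_\infty\le b_i(\xi)+b_i(\zeta)$$

*whenever $\xi,\zeta\in\mathcal E$ agree outside row $i$ and differ in at most $r$ entries, and*

$$\sum_{i=1}^m\frac1{|\mathcal E|}\sum_{\xi\in\mathcal E}b_i(\xi)\le 3rB .$$

**Remark 1** *The difficulty is that the effects of changes in different tasks need not add. Fix $\xi^0$, and obtain $\xi^i$ from it by flipping one entry of row $i$. Let every coordinate of $h_i$ equal $B/2$ at $\xi^i$ and $0$ elsewhere. These maps have budget $B$, yet $\sum_i\|h_i(\xi^0)-h_i(\xi^i)\|_\infty=mB/2$. In particular, the $b_i$ cannot be taken constant.*

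Theorem 1 controls only the means of the $b_i$. Our second tool shows that this is enough.

**Theorem 2 (Weak-Type Inequality)** *Let $h:\{-1,1\}^n\to\mathbb R^n$ and $b:\{-1,1\}^n\to[0,\infty)$ satisfy $\|h(\xi)-h(\zeta)\|_\infty\le b(\xi)+b(\zeta)$ whenever $\xi$ and $\zeta$ differ in one coordinate. For uniformly distributed $\xi$ and every $t>0$,*

$$\Pr\Big(\Big|\frac1n\sum_{j=1}^n\xi_j\big(h_j(\xi)-\mathbb Eh_j\big)\Big|>t\Big)\le\frac{8\,\mathbb Eb}{t}.$$

**Remark 2** *The right-hand side involves neither $n$ nor the range of $h$. It is linear in $\mathbb Eb$, so it can be summed over the tasks however unevenly the budget is divided.*

## Generalization Bounds for Individual Tasks

In this section, we bound the number of large gaps for a general algorithm and show that the bound is optimal.

**Theorem 3** *Let $\mathcal A$ have multi-task uniform stability $\tau$. For all $s,t>0$,*

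$$\mathbb E\,N(t+s)\le\frac{96\,\tau}{t}+4m\exp\Big(-\frac{2ns^2}{9M^2}\Big). \tag{1}$$

*If $t\ge370\tau$, the term $96\tau/t$ can be replaced by $e^{-t/(185\tau)}$.*

For $a>0$, write

$$\Psi_a(t)=\min\Big\{m,\ \frac\tau t e^{-at/\tau}+m\,e^{-ant^2/M^2}\Big\}.$$

Theorem 3, applied with both thresholds equal to $t/2$, gives $\mathbb EN(t)\le C\,\Psi_{1/C}(t)$. Only the constants in this bound can be improved.

**Theorem 4** *For all $m,n\ge1$, $\tau,M>0$ and $0<t\le M/20$, there are tasks and a symmetric deterministic algorithm, with losses in $[0,M]$ and multi-task uniform stability $\tau$, such that $\mathbb EN(t)\ge\Psi_{128}(t)/C$.*

Markov's inequality turns (1) into a bound for the $k$th worst task.

**Corollary 1** *Let $\mathcal A$ have multi-task uniform stability $\tau$, and fix $1\le k\le m$ and $\delta\in(0,1)$. With probability at least $1-\delta$, fewer than $k$ tasks violate*

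$$|G_i|\le\frac{192\,\tau}{k\delta}+3M\sqrt{\frac{\ln(8m/(k\delta))}{2n}} .$$

**Remark 3** *With probability $0.99$, at least $99\%$ of the tasks have gap $O(\tau/m+M/\sqrt n)$. This is the rate that would hold if every task were uniformly stable with coefficient $\tau/m$.*

Integrating the count determines every moment except the first.

**Corollary 2** *Let $\tau\le mM$, $q>0$ and $q\ne1$. Up to factors depending only on $q$, the supremum of $\sum_i\mathbb E|G_i|^q$ over all tasks and all algorithms with multi-task uniform stability $\tau$ is*

$$m\Big(\frac M{\sqrt n}\Big)^q+\begin{cases}m(\tau/m)^q,&q<1,\\ \tau\min\{\tau,M\}^{q-1},&q>1.\end{cases}$$

*For $q=1$ it lies, up to absolute constants, between $\tau+mM/\sqrt n$ and $\tau\ln\big(e\min\{m,mM/\tau\}\big)+mM/\sqrt n$.*

**Remark 4** *The case $q=2$ shows that no worst-case second-moment estimate, followed by Chebyshev's inequality, can improve on the count $\tau\min\{\tau,M\}/t^2$. Every fixed moment $q>1$ similarly loses a factor $(\min\{\tau,M\}/t)^{q-1}$ against (1).*

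The bound in Corollary 1 is polynomial in $1/\delta$. The next theorem has logarithmic dependence on $1/\delta$, at the price of logarithms in $m$ and $n$.

**Theorem 5** *Let $\mathcal A$ have multi-task uniform stability $\tau$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{i=1}^m|G_i|\le C\tau\ln(2n)\ln\frac{2m}\delta+CmM\sqrt{\frac{\ln(2/\delta)}n}. \tag{2}$$

**Remark 5** *Zhang (2015) bounds the signed sum $\sum_iG_i$ by $2\tau+(4n\tau+mM)\sqrt{\ln(1/\delta)/(2n)}$. Inequality (2) bounds $\sum_iu_iG_i$ for all $u\in[-1,1]^m$ simultaneously. It therefore covers any subset of tasks selected after training, such as those with the smallest training errors. Combining the optimal single-task inequality with a union bound over the $2^m$ sign vectors would give a stability term of order $m\tau$.*

## Applications to Regularized Algorithms

In this section, we consider linear predictors $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)$ obtained from

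$$\min_{\mathbf W}\ \frac1n\sum_{i=1}^m\sum_{j=1}^nc(\mathbf w_i^T\mathbf x^i_j,y^i_j)+g(\mathbf W). \tag{3}$$

The inputs satisfy $\|\mathbf x\|_2\le\kappa$. The cost $c$ is nonnegative, and it is convex and $\sigma$-Lipschitz in its first argument. The factor $1/n$ is kept when examples are deleted. We evaluate predictors with the clipped loss $\min\{c,M\}$, and we write $\|\mathbf W\|_{2,q}=(\sum_i\|\mathbf w_i\|_2^q)^{1/q}$.

### Learning with Strongly Convex Regularizers

The argument of Bousquet and Elisseeff (2002) gives the stability coefficient.

**Theorem 6** *If $g$ is finite and $\lambda$-strongly convex with respect to $\|\cdot\|_{2,q}$, where $1<q\le2$, then the algorithm (3) has multi-task uniform stability*

$$\tau=\frac{\sigma^2\kappa^2m^{2-2/q}}{\lambda n}.$$

**Remark 6** *The case $q=2$ includes a fixed task covariance matrix, and the trace norm plus a squared Frobenius norm. There the same argument gives each task its own coefficient $\tau/m$, so single-task theory already applies. For $q<2$, the coefficient of a single task can be much larger than $\tau/m$.*

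### Learning with a Task-Sparse Norm

Penalties on $\|\mathbf W\|_{2,1}$ are used to give extra capacity to a few outlying tasks (Chen, Zhou, and Ye 2011). For $m\ge8$, consider the strongly convex variant

$$g(\mathbf W)=\frac\alpha2\|\mathbf W\|_{2,q}^2+g_0(\mathbf W),\qquad 1-\frac1q=\frac1{\ln m},$$

where $g_0$ is any finite convex function, such as a multiple of the trace norm. The space $\ell_q(\ell_2)$ embeds isometrically in $L_q$, where half the squared norm is $(q-1)$-strongly convex (Ball, Carlen, and Lieb 1994). Since $q-1\ge1/\ln m$, Theorem 6 gives

$$\tau\le \frac{e^2\sigma^2\kappa^2\ln m}{\alpha n}.$$

**Remark 7** *Take the hinge loss, $\sigma=\kappa=M=1$, $g_0=0$, $\alpha=\ln m/(m\sqrt n)$ and $m\ge\sqrt n\ln m$. Then $\tau/m\le e^2/\sqrt n$, so a typical task has gap $O(n^{-1/2})$ under every data distribution.*

*Yet every task has the worst possible single-task coefficient. Let all inputs be zero except for one unit vector $\mathbf u$ with label $1$ in task $i$. Since $\alpha n\le1$, the solution has $\mathbf w_i=\mathbf u$. Deleting this example gives $\mathbf W=0$ and changes the loss at $(\mathbf u,1)$ from $0$ to $1$.*

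## Related Works

The closest work is that of Zhang (2015), whose definition we use unchanged. Audiffren and Kadri (2013) study stability when the tasks share one training set. Mehta, Lee, and Gray (2012) address the worst task by changing the training objective. Data-dependent notions of single-task stability are studied by Kutin and Niyogi (2002) and by Abou-Moustafa and Szepesvári (2019). We know of no earlier bound on $N(t)$ under Definition 1.

The proof of Theorem 2 follows the obstacle method of Ouyang, Spector, and Stockdale (2026). Chen et al. (2026) adapted this method to Gaussian space, and Nguyen-Cung and Nguyen (2026b) adapted it to product spaces. Our Fourier representation of the gap also has counterparts in the latter two papers. They decompose a test function and obtain moment bounds of order $p\ge2$ by duality. We need the opposite endpoint, so we decompose the matrix of sensitivities itself, using a damped form of the divisible sandpile (Levine and Peres 2009).

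The exponential part of Theorem 3 follows from the inequality of Nguyen-Cung and Nguyen (2026a), which we also use for Theorem 5. The term $\tau/t$ does not rely on it. The condition on $b_i$ in Theorem 1 is modeled on the gradients of Hajłasz (1996). Extending a function from a good set to obtain concentration is a known device (Combes 2015). The last construction for Theorem 4 adapts the extreme-feature idea of Dewasurendra (2026).

## Conclusion

We have determined how many tasks a uniformly stable multi-task algorithm can overfit in expectation, up to absolute constants in the factors and exponents. A condition on the total loss alone gives a typical task the rate that an equal share of the coefficient would give.

We have not determined whether the logarithm in the case $q=1$ of Corollary 2 is necessary, or whether the logarithms of $m$ and $n$ can be removed from (2).

## Appendix: Proofs

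### Reduction to Signs

We use the usual ghost-sample construction. Draw independent examples $z^{i,+1}_j,z^{i,-1}_j\sim\mathcal D_i$ for all $i,j$, and an independent uniform $\xi\in\mathcal X$. The training set $\mathcal S(\xi)=(z_j^{i,\xi_{ij}})_{i,j}$ has the law of $\mathcal S$, and the unselected examples form an independent copy of it. Define

$$h_{ij}(\xi)=l_i(\mathcal A_{\mathcal S(\xi)},z^{i,-1}_j)-l_i(\mathcal A_{\mathcal S(\xi)},z^{i,+1}_j),\qquad\Gamma_i=\frac1n\sum_j\xi_{ij}h_{ij}(\xi).$$

**Lemma 1** *For every value of the examples, the maps $h_i=(h_{ij})_j$ take values in $[-M,M]^n$ and have budget $4\tau$. Moreover, $G_i=\Gamma_i+H_i$, where $\Pr(|H_i|>s)\le2e^{-2ns^2/M^2}$ for all $s>0$.*

*Proof.* If $\xi$ and $\zeta$ are neighbors, then $\mathcal S(\xi)^{\setminus\mathcal I}=\mathcal S(\zeta)^{\setminus\mathcal I}$ for some $\mathcal I$. Hence the functions $\Delta_i=l_i(\mathcal A_{\mathcal S(\xi)},\cdot)-l_i(\mathcal A_{\mathcal S(\zeta)},\cdot)$ satisfy $|\sum_i\Delta_i(z_i)|\le2\tau$ for all $z_1,\dots,z_m$. For each $i$ there are $z_i,z_i'$ with $\|h_i(\xi)-h_i(\zeta)\|_\infty=\Delta_i(z_i)-\Delta_i(z'_i)$. Summing over $i$ gives the budget.

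The variable $\Gamma_i$ is the mean loss on the unselected examples minus the training error. So $H_i=G_i-\Gamma_i$ is the risk minus the mean loss on an independent sample, and Hoeffding's inequality applies. ∎

### Proof of Theorem 1

Put $d_i(\xi,\zeta)=\|h_i(\xi)-h_i(\zeta)\|_\infty$, and let $\mathbb E_{\mathcal E}$ denote the average over $\xi\in\mathcal E$.

*Step 1: duality.* Call $(\xi,\zeta)\in\mathcal E^2$ an $i$-pair if the two matrices agree outside row $i$ and differ in at most $r$ entries. Diagonal pairs are included. Maximize $\sum_{\xi,\zeta}\Pi(\xi,\zeta)d_i(\xi,\zeta)$ over doubly stochastic matrices $\Pi$ supported on $i$-pairs. By Birkhoff's theorem, the maximum is attained at a permutation $\pi_i$ of $\mathcal E$. Linear programming duality gives $u,v:\mathcal E\to\mathbb R$ with $u(\xi)+v(\zeta)\ge d_i(\xi,\zeta)$ on $i$-pairs and $\mathbb E_{\mathcal E}(u+v)=\mathbb E_{\mathcal E}\,d_i(\xi,\pi_i\xi)$.

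Set $b_i=(u+v)/2$. The diagonal pairs give $b_i\ge0$, and symmetry gives $b_i(\xi)+b_i(\zeta)\ge d_i(\xi,\zeta)$ on $i$-pairs. It remains to prove

$$\sum_i\mathbb E_{\mathcal E}\,d_i(\xi,\pi_i\xi)\le6rB. \tag{4}$$

*Step 2: composing the permutations.* Let $\omega$ be a word with distinct letters from $\{1,\dots,m\}$. Let $\pi_\omega$ apply the corresponding permutations from left to right, and put $\phi_i(\omega)=\mathbb E_{\mathcal E}\,d_i(\xi,\pi_\omega\xi)$. The left side of (4) is $\sum_i\phi_i(i)$.

The matrices $\xi$ and $\pi_\omega\xi$ differ in at most $r$ entries of each row, so they are joined by $r$ steps between neighbors in $\mathcal X$. Therefore

$$\sum_i\phi_i(\omega)\le rB. \tag{5}$$

Suppose that $\omega=\omega'\,i\,\omega''$. With $\zeta=\pi_{\omega'}\xi$ and $\zeta'=\pi_i\zeta$, the triangle inequality gives

$$d_i(\zeta,\zeta')\le d_i(\xi,\zeta)+d_i(\xi,\pi_\omega\xi)+d_i(\zeta',\pi_{\omega''}\zeta').$$

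If $\xi$ is uniform on $\mathcal E$, then so are $\zeta$ and $\zeta'$. Averaging yields

$$\phi_i(i)\le\phi_i(\omega')+\phi_i(\omega)+\phi_i(\omega''). \tag{6}$$

*Step 3: a random order.* Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$. For an interval $J\subseteq[0,1]$, let $\omega(J)$ list the letters $k$ with $U_k\in J$ in increasing order of $U_k$. If $J$ has length $a\le1/2$, define

$$\psi_i(a)=\mathbb E[\phi_i(\omega(J))\mid U_i\notin J].$$

This depends on $J$ only through $a$. Since $\phi_i\ge0$ and $\Pr(U_i\notin J)\ge1/2$, inequality (5) gives $\sum_i\psi_i(a)\le2rB$.

Condition on $U_i=a\le1/2$ and apply (6) to $\omega([0,1/2])$. This gives

$$\phi_i(i)\le\psi_i(a)+\mathbb E[\phi_i(\omega([0,\tfrac12]))\mid U_i=a]+\psi_i(\tfrac12-a).$$

Average over $a\in[0,1/2]$. The middle term becomes at most $2\,\mathbb E\phi_i(\omega([0,1/2]))$. After summation over $i$, each of the three terms contributes at most $2rB$. This proves (4). ∎

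### Proof of Theorem 2

Write $F=\frac1n\sum_j\xi_j(h_j-\mathbb Eh_j)$. Let $\mathsf E_j$ average over coordinate $j$, and define

$$\partial_jf=\xi_j(f-\mathsf E_jf),\qquad\partial_j^*f=\xi_j\mathsf E_jf,\qquad P=\frac1n\sum_j\mathsf E_j,\qquad\rho=\frac n{n+1}.$$

Consider the characters $\chi_A=\prod_{j\in A}\xi_j$. The operator $\partial_j$ deletes $j$ from $A$, and gives zero if $j\notin A$. The operator $\partial_j^*$ inserts $j$, and gives zero if $j\in A$. Define $K\chi_A=\chi_A/(|A|+1)$. Checking on characters shows that

$$f-\mathbb Ef=\sum_k\partial_k^*K\partial_kf,\qquad K(I-\rho P)=\frac{I}{n+1}. \tag{7}$$

*Step 1: a representation of $F$.* For an array of functions $(a_{jk})$, put

$$T[a_{jk}]=\frac1n\sum_{j,k}\partial_j^*\partial_k^*Ka_{jk}.$$

Its Fourier coefficient at $A$ vanishes if $|A|<2$, and otherwise equals

$$\frac1{n(|A|-1)}\sum_{j,k\in A,\ j\ne k}\widehat{a_{jk}}(A\setminus\{j,k\}).$$

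This sum has $|A|(|A|-1)\le2(|A|-1)^2$ terms. Cauchy–Schwarz and Parseval's identity give

$$\mathbb E\,\big(T[a_{jk}]\big)^2\le\frac2{n^2}\sum_{j,k}\mathbb Ea_{jk}^2. \tag{8}$$

The hypothesis says that $|\partial_kh_j|\le\mathsf E_kb$. From now on take $a_{jk}=b\,\partial_kh_j/\mathsf E_kb$, with value zero where $\mathsf E_kb=0$. Then $|a_{jk}|\le b$. Neither $\partial_kh_j$ nor $\mathsf E_kb$ depends on $\xi_k$, so $\mathsf E_ka_{jk}=\partial_kh_j$. Also $\partial_k^*K=\partial_k^*K\mathsf E_k$ and $\xi_jf=\partial_jf+\partial_j^*f$. The first identity in (7) therefore yields

$$F=\frac1n\sum_j\partial_jh_j+T[a_{jk}],\qquad\Big|\frac1n\sum_j\partial_jh_j\Big|\le Pb. \tag{9}$$

*Step 2: decomposing $b$.* Put $s=t/5$. The map $v\mapsto(b+\rho Pv-s)_+$ is a contraction in the supremum norm. Let $v\ge0$ be its fixed point, and set

$$w=b+\rho Pv,\qquad\mu=\min\{w,s\},\qquad\Omega=\{v>0\}.$$

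Then $w=\mu+v$, so $\mathbb E\mu=\mathbb Eb-(1-\rho)\mathbb Ev\le\mathbb Eb$. Since $0\le\mu\le s$ everywhere and $\mu=s$ on $\Omega$,

$$\Pr(\Omega)\le\mathbb Eb/s,\qquad\mathbb E\mu^2\le s\,\mathbb Eb. \tag{10}$$

Outside $\Omega$ we have $\rho Pv\le w\le s$. As $\rho\ge1/2$, it follows that

$$Pw=P\mu+Pv\le3s\quad\text{outside }\Omega. \tag{11}$$

*Step 3: decomposing the $a_{jk}$ in the same proportions.* Let $\theta=v/w\in[0,1]$, with $\theta=0$ where $w=0$. The operator $Qf=\rho P(\theta f)$ preserves positivity and has norm at most $\rho<1$ for the supremum norm. From $w=b+Qw$ we get $w=\sum_{r\ge0}Q^rb$. Hence $w_{jk}=\sum_{r\ge0}Q^ra_{jk}$ satisfies $|w_{jk}|\le w$.

Set $v_{jk}=\theta w_{jk}$ and $\mu_{jk}=(1-\theta)w_{jk}$. Then

$$|v_{jk}|\le v,\qquad|\mu_{jk}|\le\mu,\qquad a_{jk}=\mu_{jk}+(I-\rho P)v_{jk}.$$

The second identity in (7) gives

$$T[a_{jk}]=T[\mu_{jk}]+\frac1{n(n+1)}\sum_{j,k}\partial_j^*\partial_k^*v_{jk}.$$

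Since $|\partial_j^*\partial_k^*v_{jk}|\le\mathsf E_j\mathsf E_kv$, the last term has absolute value at most $\rho P^2v$. Together with (9), this shows that

$$|F|\le|T[\mu_{jk}]|+Pb+\rho P^2v=|T[\mu_{jk}]|+Pw.$$

By (11), the event $|F|>5s$ is contained in $\Omega\cup\{|T[\mu_{jk}]|>2s\}$. Chebyshev's inequality, (8) and (10) give

$$\Pr(|F|>t)\le\frac{\mathbb Eb}s+\frac{2s\,\mathbb Eb}{4s^2}\le\frac{8\,\mathbb Eb}t.\qquad∎$$

### Proof of Theorem 3

For the exponential part we use Theorem 1 of Nguyen-Cung and Nguyen (2026a), in the following special case. Let $Z_1,\dots,Z_n$ be independent, and let $g_j(Z)$ satisfy $\mathbb E[g_j\mid Z_j]=\mathbb E[g_j\mid Z_{-j}]=0$. Suppose that changing any $Z_k$ with $k\ne j$ changes $g_j$ by at most $B$. Then $\|\sum_jg_j\|_p\le16pnB$ for all $p\ge2$.

**Lemma 2** *Let $h_1,\dots,h_m$ have budget $B$, and let $V_i=\frac1n\sum_j\xi_{ij}(h_{ij}-\mathbb Eh_{ij})$. Then $\sum_i\mathbb E|V_i|^p\le(17pB)^p$ for all $p\ge2$.*

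*Proof.* Let $Z_j$ be column $j$ of $\xi$, and put $\bar h_{ij}=\mathbb E[h_{ij}\mid Z_{-j}]$. Matrices that differ in one column are neighbors. So for fixed signs $\epsilon_i$, the functions

$$g_j=\sum_i\epsilon_i\xi_{ij}(\bar h_{ij}-\mathbb Eh_{ij})$$

satisfy the conditions above, and $|\sum_i\epsilon_iV_i-\frac1n\sum_jg_j|\le B$. Thus $\|\sum_i\epsilon_iV_i\|_p\le17pB$. Now average the $p$th power over uniform signs, and use

$$\mathbb E_\epsilon\Big|\sum_i\epsilon_iV_i\Big|^p\ge\Big(\sum_iV_i^2\Big)^{p/2}\ge\sum_i|V_i|^p.\qquad∎$$

To prove the theorem, condition on the examples in Lemma 1, so that $B=4\tau$. Write $\Gamma_i=F_i+\Lambda_i$, where

$$\Lambda_i=\frac1n\sum_j\xi_{ij}\,\mathbb E[h_{ij}\mid\text{all rows except }i].$$

Take the $b_i$ from Theorem 1 with $\mathcal E=\mathcal X$ and $r=1$. Apply Theorem 2 in row $i$ with the other rows fixed, and then average over those rows. We obtain

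$$\sum_i\Pr(|F_i|>t)\le\frac8t\sum_i\mathbb Eb_i\le\frac{96\tau}t.$$

Now remove the conditioning. Hoeffding's inequality and Lemma 1 bound each of $\Pr(|\Lambda_i|>2s/3)$ and $\Pr(|H_i|>s/3)$ by $2e^{-2ns^2/(9M^2)}$. Since $G_i=F_i+\Lambda_i+H_i$, this proves (1).

For $t\ge370\tau$, write instead $\Gamma_i=V_i+\frac1n\sum_j\xi_{ij}\mathbb E_\xi h_{ij}$. The second term obeys the same Hoeffding bound as $\Lambda_i$. Lemma 2 with $p=t/(185\tau)\ge2$ gives

$$\sum_i\Pr(|V_i|>t)\le(68/185)^p\le e^{-p}.\qquad∎$$

### Proof of Theorem 4

We specify the losses directly. Each is realized by predicting the stated value, with label $0$ and the absolute loss. Tasks that are not mentioned have loss zero. It suffices to obtain each of the two terms of $\Psi_{128}(t)$, truncated at $m$, from a separate construction.

*(a) The sampling term.* Let every example be a fair bit $z\in\{0,1\}$, and let every task have loss $Mz$ regardless of the data. Then $G_i=MY/(2n)$, where $Y$ is a sum of $n$ independent signs. Put $u=t/M$ and $\lambda=8u+2/\sqrt n\le3$. The Paley–Zygmund inequality gives

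$$\Pr\big(e^{\lambda Y}>\tfrac12\cosh^n\lambda\big)\ge\tfrac14(1+\tanh^2\lambda)^{-n}\ge\tfrac14e^{-8-128nu^2}.$$

On $[0,3]$ we have $\ln\cosh\lambda\ge\lambda^2/4$. So this event implies $Y>n\lambda/4-(\ln2)/\lambda\ge2nu$, that is, $G_i>t$. Hence $\mathbb EN(t)\ge\frac14e^{-8}\,m\,e^{-128nt^2/M^2}$.

*(b) The stability term for $t\le\tau/2$.* Let the examples be uniform on $[0,1]$. On $k$ of the tasks, let the loss be $0$ at that task's training examples and $\gamma\le M$ elsewhere. The algorithm has stability $k\gamma$, and these $k$ gaps equal $\gamma$. With $\gamma=2t$ and $k=\min\{m,\lfloor\tau/(2t)\rfloor\}$, we get $N(t)\ge\min\{m,\tau/(4t)\}$.

*(c) The stability term for $t>\tau/2$.* If $t/\tau>nt^2/M^2$, this term is at most $2e^{-128nt^2/M^2}$, and (a) suffices. Otherwise $n\ge400t/\tau>200$. Put $p=\lceil6t/\tau\rceil\le8t/\tau\le n/50$ and $k=\lceil2n/3\rceil$, so that $k+p\le3n/4$.

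Let $\beta_j=2^{-n}\binom nj$ and $\eta=\sum_{j\ge k}\beta_j\le e^{-n/18}<1/4$. The ratio $\beta_{j+1}/\beta_j$ is at most $1/2$ for $j\ge k$, and at least $1/3$ for $j<k+p$. Hence $\beta_{k+p}\ge3^{-p}\eta/2$.

Let the examples of task 1 be uniform on $\{0,1\}^d$, where $d=\lceil1/(2\eta)\rceil\ge2$. Let $S_a$ be the number of its training examples whose $a$th bit is $1$, and define

$$l_1(\mathcal A_{\mathcal S},z)=\sum_{a=1}^d\min\Big\{M,\ \tau\big(S_a-\max_{a'\ne a}S_{a'}\big)_+\Big\}(1-z_a).$$

Only a strictly largest count contributes, so the loss lies in $[0,M]$. A deletion changes each difference $S_a-S_{a'}$ by at most one. In particular, it cannot replace one strict leader by another. So only one summand changes, by at most $\tau$, and the algorithm has stability $\tau$.

The event that one count equals $k+p$ and all others are below $k$ has probability

$$d\beta_{k+p}(1-\eta)^{d-1}\ge3^{-p}/8\ge e^{-9t/\tau}/8.$$

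On this event, $G_1\ge\min\{M,\tau(p+1)\}\big(\frac{k+p}n-\frac12\big)>t$. Since $\tau/t<2$, the proof is complete. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, take $t$ and $s$ in (1) to be the two terms of the stated bound. Then $\mathbb EN(t+s)\le k\delta$, and Markov's inequality applies.

For Corollary 2, insert $\mathbb EN(t)\le C\Psi_{1/C}(t)$ into

$$\sum_i\mathbb E|G_i|^q=\int_0^Mqt^{q-1}\,\mathbb EN(t)\,dt.$$

The sampling term contributes $O_q(m(M/\sqrt n)^q)$. Up to a constant, the stability term contributes at most

$$m(\tau/m)^q+q\tau\int_{\tau/m}^Mt^{q-2}e^{-t/(C\tau)}\,dt.$$

Evaluating this for $q<1$, $q=1$ and $q>1$ gives the upper bounds.

Construction (a) attains the sampling term, by Khintchine's inequality. For $q\le1$, use construction (b) with $k=m$ and $\gamma=\tau/m$. For $q>1$, use it with $\gamma=\min\{\tau,M\}$ and $k=\lfloor\tau/\gamma\rfloor$. ∎

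### Proof of Theorem 5

By Lemma 1 and Minkowski's inequality, $\|\sum_i|H_i|\|_p\le CmM\sqrt{p/n}$ for $p\ge2$. Thus $\sum_i|H_i|$ is bounded by the second term of (2) with probability at least $1-\delta$.

Condition on the examples and put $B=4\tau$. We show that $\mathbb E_{\mathcal E}\sum_i|\Gamma_i|$ is at most the right-hand side of (2) for every $\mathcal E\subseteq\mathcal X$ with $\Pr(\mathcal E)\ge\delta$. The set where $\sum_i|\Gamma_i|$ exceeds that value must then have probability less than $\delta$. Halving $\delta$ and enlarging $C$ gives the theorem.

*Step 1: coefficients for all distances.* Let $L=1+\lceil\log_2n\rceil$. For $0\le k<L$, let $b_{i,k}$ come from Theorem 1 on $\mathcal E$ with $r=2^k$, and put

$$b_i=\min\Big\{B,\ \sum_k2^{1-k}b_{i,k}\Big\}.$$

Then $\sum_i\mathbb E_{\mathcal E}b_i\le6BL$. If $\xi,\zeta\in\mathcal E$ agree outside row $i$ and differ in $d\ge1$ entries, then

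$$\|h_i(\xi)-h_i(\zeta)\|_\infty\le d\,\big(b_i(\xi)+b_i(\zeta)\big). \tag{12}$$

If either value of $b_i$ equals $B$, this follows from the budget. Otherwise it follows by choosing $k$ with $2^{k-1}<d\le2^k$.

*Step 2: level sets.* Let $t_a=2^aBL/m$ for $a=0,\dots,\lceil\log_2m\rceil$. Let $\mathcal E_{ia}$ consist of the points of $\mathcal E$ for which $a$ is the least index with $b_i\le t_a$. For each $i$, these sets partition $\mathcal E$. Write $\nu_{ia}=|\mathcal E_{ia}|/|\mathcal E|$. On $\mathcal E_{ia}$ we have $t_a\le t_0+2b_i$, and so

$$\sum_{i,a}2^a\nu_{ia}\le13m. \tag{13}$$

*Step 3: extension.* Fix $i$, $a$ and all rows except $i$. By (12), each $h_{ij}$ is $2t_a$-Lipschitz for the Hamming distance $d_H$ on the corresponding slice of $\mathcal E_{ia}$. Extend it to all values of row $i$ by McShane's formula

$$\xi\mapsto\min_\zeta\{h_{ij}(\zeta)+2t_a\,d_H(\xi,\zeta)\},$$

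where $\zeta$ ranges over the slice, and clip the result to $[-M,M]$. If the slice is empty, use the zero function.

Define $\Gamma_{ia}$ on $\mathcal X$ in the same way as $\Gamma_i$, using these extensions. Then $\Gamma_{ia}=\Gamma_i$ on $\mathcal E_{ia}$. With the other rows fixed, apply Lemma 2 for a single row with budget $2t_a$, and apply Khintchine's inequality to the linear part. This gives

$$\|\Gamma_{ia}\|_p\le34pt_a+M\sqrt{p/n}\qquad(p\ge2).$$

*Step 4: summation.* For any random variable $Y$ and event $A$, splitting at $|Y|=e\|Y\|_p$ shows that

$$\mathbb E\,|Y|\mathbf 1_A\le e\|Y\|_p\big(\Pr(A)+e^{-p}\big).$$

Apply this to $\Gamma_{ia}$ and $\mathcal E_{ia}$ with $p_a=2+\ln(1/\delta)+2a$, and divide by $\Pr(\mathcal E)\ge\delta$. We obtain

$$\mathbb E_{\mathcal E}\sum_i|\Gamma_i|\le e\sum_{i,a}(\nu_{ia}+e^{-2a})\Big(34p_at_a+M\sqrt{p_a/n}\Big).$$

By (13), $\sum_{i,a}2^a(\nu_{ia}+e^{-2a})\le15m$. Also $p_a\le C\ln(2m/\delta)$ and $\sqrt{p_a}\le2^a\sqrt{p_0}$. The right-hand side is therefore at most $CBL\ln(2m/\delta)+CmM\sqrt{p_0/n}$, which has the form (2). ∎

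### Proof of Theorem 6

Let $J$ and $J'$ be the objectives before and after the deletions. Let $\mathbf W$ and $\mathbf W'$ be their minimizers, and put $\boldsymbol\Delta=\mathbf W-\mathbf W'$. By strong convexity, both $J(\mathbf W')-J(\mathbf W)$ and $J'(\mathbf W)-J'(\mathbf W')$ are at least $\frac\lambda2\|\boldsymbol\Delta\|_{2,q}^2$. Only the deleted examples contribute to the sum of these two differences, so

$$\lambda\|\boldsymbol\Delta\|_{2,q}^2\le\frac{\sigma\kappa}n\|\boldsymbol\Delta\|_{2,1}.$$

Hölder's inequality gives $\|\boldsymbol\Delta\|_{2,1}\le m^{1-1/q}\|\boldsymbol\Delta\|_{2,q}$, and hence $\|\boldsymbol\Delta\|_{2,1}\le\sigma\kappa m^{2-2/q}/(\lambda n)$. The total clipped loss changes by at most $\sigma\kappa\|\boldsymbol\Delta\|_{2,1}$. ∎
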